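# Resilient Leader-Follower Consensus Without a Local Bound on Misbehaving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for resilient leader-follower consensus require that no normal agent has more than $F$ misbehaving in-neighbors. Large sparse networks violate this assumption if each agent misbehaves independently with probability $p$. This paper determines how large $p$ can be if almost all normal agents are to track leaders whose location they do not know. On every connected Abelian Cayley digraph of bounded degree, with $n$ agents and at most $\sqrt n$ leaders, the answer is $\exp(-\Theta(1+(\log n)/W))$ for an explicit width $W$. For circulant digraphs of diameter $D$ with $m$ consecutive leaders, one may take $W=\min\{m,n/D\}$. The impossibility holds for all deterministic algorithms. The matching algorithm knows the graph and uses exponentially large messages. On suitable networks of bounded degree, the ordinary W-MSR algorithm with $O(\log n)$ leaders tolerates any $p<1/2$, or any $p<1/3$ if the network must be undirected and regular. Neither constant can be increased for W-MSR.

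## I. Introduction

The W-MSR algorithm [1] lets normal agents agree without identifying the agents that misbehave. Usevitch and Panagou [2] showed that it also lets them track a reference value held by leaders whom they do not recognize. Their result requires strong $(2F+1)$-robustness and an $F$-local set of misbehaving agents, and they verified the graph condition for $k$-circulant graphs. They also warned that a failure of the $F$-local assumption may let misbehaving agents steer the network just as the leaders do.

In a large network this failure is typical. Suppose that in-degrees are bounded and exceed $F$, and that agents misbehave independently with a fixed probability. Then a constant fraction of the normal agents have more than $F$ misbehaving in-neighbors. The question is whether a small, unrecognized group of leaders can still prevail over linearly many adversaries.

Later work on leader-follower consensus has mainly refined the graph condition. Necessary and sufficient conditions for multi-hop algorithms in the $F$-local model appear in [3], [4], and conditions for a subset of the followers to converge appear in [5]. In distributed computing, giving up a small fraction of the normal agents goes back to [6]. Specially designed networks of bounded degree tolerate a constant fraction of random [7] or adversarial [8] faults. The closest result is that of Maurer and Tixeuil [9], who broadcast from an identified source on square grids under a constant rate of random Byzantine faults. They leave other topologies open. None of these works determines the fault rate that a given network with unidentified leaders can tolerate.

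This paper makes three contributions. First, we show that on balanced digraphs of bounded degree, tolerance of random link failures implies tolerance of random Byzantine agents at a polynomially related rate. The leaders may be unidentified, provided they are hard to cut off.

Second, we determine the tolerable rate, up to constants in the exponent, for every Abelian Cayley digraph of bounded degree and every set of at most $\sqrt n$ leaders. In particular, a circulant digraph of bounded degree with $m\le\sqrt n$ consecutive leaders tolerates a constant rate if and only if
$$m=\Omega(\log n)\qquad\text{and}\qquad D=O(n/\log n).$$
Trusting the leaders does not change this condition. Both of these contributions concern solvability, and the algorithm behind them is not efficient.

Finally, we return to W-MSR. Its best tolerable rate is $1/2$ on digraphs and $1/3$ on undirected regular graphs. It tolerates a constant rate on a circulant digraph of in-degree three with $O(\log^2n)$ leaders. It tolerates no constant rate on undirected circulant graphs of bounded degree with $o(n)$ leaders.

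Several tools are borrowed. We use the cut-counting argument of Easo, Severo and Tassion [10] and percolation theorems from [11], [12]. Communicating along a path that avoids two candidate fault sets is a classical idea [13], [14]. The networks for W-MSR adapt layered majority circuits [15], [16] and Toom's automaton [17].

Section II formulates the problem and proves the necessary condition. Section III contains the main results. Section IV treats circulant graphs, and Section V concludes.

## II. Notation and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n$ agents. The set $\mathcal J_i$ consists of agent $i$ and its in-neighbors. A *link* is an edge of the underlying simple undirected graph, which is always assumed connected. Distances, components, the diameter $D$ and the degree bound $\Delta$ refer to that graph. The set of links with exactly one endpoint in $S$ is $\partial S$. Logarithms are natural.

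A digraph is *balanced* if each agent has equal in-degree and out-degree. Equally many edges then enter and leave any set $S$, so at least half of the links in $\partial S$ carry an edge leaving $S$.

A *Cayley digraph* has a finite group as its agent set, with edges $(g,ga)$ for $a$ in a fixed generating set. It is balanced, and the translations $x\mapsto gx$ are automorphisms. The *circulant* digraph $C_n(a_1,\dots,a_k)$ is the Cayley digraph of $\mathbb Z_n$ with generators $a_1,\dots,a_k$.

### A. Problem Definition

A family $\mathfrak L$ of nonempty candidate leader sets is given. One set $\mathcal L\in\mathfrak L$ receives a reference $x_r[t]\in\mathbb R$, and its members set $x_i[t]=x_r[t]$. The other agents are *followers*. On a Cayley digraph, $\mathfrak L$ always consists of all translates of one set, so the leaders may be located anywhere.

Each agent, leader or follower, belongs to the misbehaving set $\mathcal A$ independently with probability $p$. Misbehaving agents know everything and may send arbitrary, different messages to their out-neighbors. All other agents are *normal*.

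An *algorithm* assigns a deterministic synchronous program to each agent. Memory and messages are unrestricted, and programs may depend on $\mathcal G$, $\mathfrak L$, $p$ and the agent's index. No program may depend on $\mathcal A$, and a follower's program may not depend on $\mathcal L$.

**Definition 1.** Given $\mathcal L$ and $\mathcal A$, agent $v$ *tracks* if it is normal and $x_v[t]-x_r[t]\to0$ for every eventually constant reference, all initial states, and every behavior of $\mathcal A$. The *loss* of an algorithm is
$$\max_{\mathcal L\in\mathfrak L}\ \frac1n\sum_{v\in\mathcal V}\mathbb P(v\text{ is normal and does not track}).$$

**Definition 2.** For a Cayley digraph and a leader set with $|\mathcal L|\le n/2$, let
$$\kappa=\min\{|\partial S|:\mathcal L\subseteq S,\ |S|\le n/2\}.$$
The *width* is $W=\min\{\kappa,\ n/D\}$.

Under W-MSR with parameter $F$, a follower discards the $F$ largest received values above its own state, or all of them if there are fewer. It does the same with the smallest values below its state. It then averages its state and the remaining values, with weights at least a fixed $\alpha>0$. The following lemma describes its behavior for arbitrary $\mathcal A$.

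**Definition 3.** A set $T\subseteq\mathcal V\setminus\mathcal A$ is *guided* if both of the following hold:

- Each follower in $T$ has at most $F$ in-neighbors outside $T$.
- $T$ can be ordered so that each follower in $T$ has at least $F+1$ in-neighbors earlier in $T$.

**Lemma 1.** *Under W-MSR, every member of a guided set tracks, and the set of tracking agents is guided.*

*Proof.* The first part follows the argument of [2]. Let $T$ be guided, and translate so that the reference is $0$ from time $t$ on. Let $M=\max(0,\max_{i\in T}x_i[t])$. Followers in $T$ discard all values above $M$, so states in $T$ stay at most $M$.

At time $t+\tau$, the first $\tau$ members of $T$ have states at most $(1-\alpha^\tau)M$. Indeed, if this holds for $\tau$, each follower among the first $\tau+1$ members retains a value satisfying the bound. That value is either its own state or comes from one of its $F+1$ earlier in-neighbors. It has weight at least $\alpha$, which gives the bound for $\tau+1$. Thus $M$ contracts by a factor $1-\alpha^n$ every $n$ steps. The minimum is treated symmetrically.

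For the second part, let the reference be $0$, let all followers start at $1$, and let $\mathcal A$ always send $1$. All states stay in $[0,1]$. Let $U$ consist of $\mathcal A$ and the normal followers with $\inf_tx_i[t]>0$. Let $\delta\in(0,1]$ be a lower bound on all values sent by $U$, and put $T=\mathcal V\setminus U$.

A normal follower with $F+1$ in-neighbors in $U$ always has state at least $\alpha\delta$, so it is not in $T$. Now order $T$ greedily, starting with its leaders. If a nonempty set $C$ is left over, each of its members has at most $F$ in-neighbors in $T\setminus C$. By induction on time, members of $C$ discard all values below $\delta$ and stay at least $\delta$, a contradiction. Hence $T$ is guided. No agent of $U$ tracks, so $T$ is the set of tracking agents. ∎

### B. Insufficiency of Strong Robustness Under Independent Faults

A narrow network fails in one of two ways. Misbehaving agents either cut it into pieces or imitate the boundary of a leader set.

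**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds for every Cayley digraph with $n\ge n_0$ and $|\mathcal L|\le\sqrt n$. If $n^{-1/(50W)}\le p\le1/2$, every algorithm has loss at least $1/20$.*

*Proof.* The condition on $p$ implies $W\le\log n$.

*Case $W=n/D$.* Put $r=\lfloor n^{1/4}\rfloor$. More than $D/(2r+1)$ disjoint balls of radius $r$ can be centered on a shortest path of length $D$. All such balls have the same size, which is therefore at most $3rW$.

Around any agent $v$, at least $r/2$ of the spheres of radii $1,\dots,r$ thus have at most $6W$ agents. Each of these lies in $\mathcal A$ with probability at least $p^{6W}\ge n^{-0.12}$, independently. With probability $1-o(1)$, one of them does.

If no leader is within distance $r$ of $v$, that sphere can make $x_v$ independent of the reference by sending fixed messages. Only $3rW\sqrt n=o(n)$ agents are within distance $r$ of a leader. The loss is therefore at least $1/2-o(1)$.

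*Case $W=\kappa$.* Choose $S\supseteq\mathcal L$ with $|S|\le n/2$ and $|\partial S|=W$. Let $X$ be the set of agents in $S$ incident to $\partial S$, so $|X|\le W$. Let $g,h$ be uniform group elements, independent of each other and of $\mathcal A$.

The law of $\mathcal A\cup hX$ has density
$$Z(B)=\frac{p^{-|X|}}n\sum_{u\in\mathcal V}\mathbf 1[uX\subseteq B]$$
with respect to the law of $\mathcal A$. A given translate of $X$ meets $uX$ for at most $|X|^2$ elements $u$. Hence
$$\mathbb E\,Z(\mathcal A)^2\le1+|X|^2p^{-|X|}/n=1+o(1),$$
and the two laws are at total variation distance $o(1)$.

Consider two scenarios:

- The leaders are $g\mathcal L$, the reference is $0$, and $\mathcal A\cup hX$ misbehaves.
- The leaders are $h\mathcal L$, the reference is $1$, and $\mathcal A\cup gX$ misbehaves.

In each, the expected fraction of agents that are normal and do not track is at most the loss plus $o(1)$.

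Define an auxiliary run in which $h\mathcal L$ leads with reference $1$, the agents of $g\mathcal L\setminus h\mathcal L$ lead with reference $0$, and everyone else follows. Followers start at $0$ in all three runs. In both scenarios, let the misbehaving agents send their messages from the auxiliary run.

Every edge leaving $hS$ starts in $hX$. By induction on time, normal agents outside $hS$ behave in the first scenario as in the auxiliary run. The same holds outside $gS$ in the second scenario. So an agent outside $\mathcal A\cup gS\cup hS$ has the same trajectory in both scenarios and fails in at least one.

Each agent lies outside this set with probability at least $(1-p)/4\ge1/8$. The loss is therefore at least $1/16-o(1)$. ∎

The $k$-circulant graphs of [2] have $W\le n/D\le3k$. With $2F+1\le k$ consecutive leaders they are strongly $(2F+1)$-robust. Yet with at most $\sqrt n$ leaders, no algorithm tolerates a constant rate on them unless $k=\Omega(\log n)$.

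## III. Consensus to a Reference Value Under Independent Faults

### A. Consensus Tracking in Balanced Networks

**Definition 4.** A network is *$q$-reliable* if, when links are deleted independently with probability $q$, any two given agents remain connected with probability at least $1/2$.

For a nonempty set $P$ and $v\notin P$, a *$(P,v)$-cut* is a set $S\supseteq P$ such that $v\notin S$, the set $\mathcal V\setminus S$ is connected, and every component of $S$ meets $P$. The next lemma is a finite version of the main argument of [10].

**Lemma 2.** *In a $q$-reliable network with $0<q\le1/2$, there are at most $K^s$ $(P,v)$-cuts with $|\partial S|=s$, where $K=2^{14}/q$.*

*Proof.* Fix such a cut $S$, and let $Y$ be its set of agents incident to $\partial S$. Delete links with probability $q$. Write $x\leftrightarrow X$ if surviving links inside $S$ join $x$ to $X$. Every path from $x\in S$ to $v$ reaches $Y$ before leaving $S$, so $\mathbb P(x\leftrightarrow Y)\ge1/2$.

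Start with $X=P$. Suppose that some $x\in S$ has $\mathbb P(x\leftrightarrow X)<1/4$. Since every component of $S$ meets $X$, we can choose such an $x$ with a neighbor $y\in S$ satisfying $\mathbb P(y\leftrightarrow X)\ge1/4$. Increasing events are positively correlated (Harris's inequality), so $\mathbb P(x\leftrightarrow X)\ge1/8$. Add $x$ to $X$ and repeat.

At each addition, with probability more than $1/4$, the surviving component of $x$ inside $S$ meets $Y$ and misses the current $X$. Components arising in this way from different additions are distinct, and at most $s$ components meet $Y$. Taking expectations shows that there are at most $4s$ additions.

At the end, $\mathbb P(y\leftrightarrow X)\ge1/4$ for all $y\in Y$. By Harris's inequality, every agent of $Y$ is joined to $P$ inside $S$ with probability at least $8^{-4s}4^{-s}$. Let $E_S$ be the event that this happens and all of $\partial S$ is deleted. Then $\mathbb P(E_S)\ge K^{-s}$.

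On $E_S$, the set $C$ of agents still joined to $P$ satisfies $Y\subseteq C\subseteq S$. Thus $\mathcal V\setminus S$ is the component of $v$ in the original graph with $C$ removed. The outcome therefore determines $S$, so the events $E_S$ are disjoint. ∎

**Theorem 2.** *Let $\mathcal G$ be balanced and $q$-reliable, with $0<q\le1/2$ and degree at most $\Delta$. Let $N=|\mathfrak L|$ and $\sigma>0$. Suppose that every set $S$ which contains a member of $\mathfrak L$ and has $|\partial S|<\sigma$ has a component with more than $n/2$ agents. Put*
$$\gamma=2^{16}\,q^{-1}N^{1/\sigma}p^{1/(4\Delta)}.$$
*Then there is an algorithm with loss at most $6\gamma$. More precisely, fix $\mathcal L\in\mathfrak L$ and a follower $v$. With probability at least $1-6\gamma$, either $v\in\mathcal A$ or*
$$x_v[t]=x_r[t-n]\quad\text{for all }t\ge n,$$
*for every reference signal and every behavior of $\mathcal A$.*

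*Proof.* Let $\mathcal C_v$ consist of two kinds of sets:

1. The $(P,v)$-cuts with $P\in\mathfrak L$ and $|\partial S|\ge\sigma$.
2. The sets $S\not\ni v$ with $|S|>n/2$ for which $S$ and $\mathcal V\setminus S$ are both connected.

Call $B\subseteq\mathcal V\setminus\{v\}$ *light for $v$* if, for every $S\in\mathcal C_v$, fewer than a quarter of the links in $\partial S$ have an endpoint in $B$. The empty set is light, and the definition does not involve the actual leader set.

*Step 1: $\mathcal A$ is usually light.* By Lemma 2, at most $N^{s/\sigma}K^s$ sets of the first kind have $|\partial S|=s$. A set of the second kind is a $(\{u\},v)$-cut for more than $n/2$ agents $u$, so at most $2K^s$ of those have $|\partial S|=s$.

If $\mathcal A$ touches a quarter of $s$ given links, it contains at least $s/(4\Delta)$ of their at most $2s$ endpoints. This has probability at most $4^sp^{s/(4\Delta)}$. We may assume $\gamma\le1/2$, and then
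$$\mathbb P(v\notin\mathcal A,\ \mathcal A\text{ is not light for }v)\le3\sum_{s\ge1}\gamma^s\le6\gamma.$$

*Step 2: if $A$ and $B$ are light for $v$, some directed path from $\mathcal L$ to $v$ avoids $A\cup B$.* Let $R$ consist of $\mathcal L$ and all agents reachable from it along edges with no endpoint in $A\cup B$. Suppose $v\notin R$. Let $U$ be the component of $v$ in $\mathcal V\setminus R$, and put $S=\mathcal V\setminus U$.

Each component of $R$ meets $\mathcal L$, and each component of $\mathcal V\setminus R$ is adjacent to $R$. Hence $S$ is an $(\mathcal L,v)$-cut. Every edge leaving $S$ also leaves $R$, so it has an endpoint in $A\cup B$.

If $|\partial S|\ge\sigma$, then $S\in\mathcal C_v$. Otherwise, replace $S$ by its component with more than $n/2$ agents. The other components are adjacent to $U$, so the new set is of the second kind. Its outgoing edges are among those of the old set.

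In either case, balance implies that $A\cup B$ touches at least half of the links in $\partial S$. Then $A$ or $B$ touches at least a quarter, a contradiction.

*Step 3: the algorithm.* Each agent $i$ stores and transmits registers $y_i^{B,h}\in\mathbb R\cup\{-\infty\}$ for all $B\subseteq\mathcal V$ and $0\le h\le n$. Leaders set $y_i^{B,0}[t]=x_r[t]$, and followers set $y_i^{B,0}[t]=-\infty$. All agents update
$$y_i^{B,h+1}[t+1]=\max_{j\in\mathcal J_i\setminus B}y_j^{B,h}[t],$$
where an empty maximum is $-\infty$. Follower $v$ sets
$$x_v[t]=\min_{B\text{ light for }v}y_v^{B,n}[t],$$
and uses $0$ if this equals $-\infty$.

Suppose that $\mathcal A$ is light for $v$ and $t\ge n$. The registers indexed by $B=\mathcal A$ never read a misbehaving agent, so $y_v^{\mathcal A,n}[t]\le x_r[t-n]$. For any light $B$, take a shortest path as in Step 2 and extend it to length $n$ by repeating $v$. Along this path the update gives $y_v^{B,n}[t]\ge x_r[t-n]$. Therefore $x_v[t]=x_r[t-n]$. ∎

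For an identified leader one takes $N=\sigma=1$, and the hypothesis on $S$ holds automatically. Every balanced $q$-reliable network therefore supports broadcast with small loss at a Byzantine rate $q^{O(\Delta)}$, regardless of its size.

### B. Consensus Tracking in Cayley Networks

We use the following result of Hutchcroft and Tointon [11, Theorems 1.2 and 1.3]. There is an absolute constant $a\ge1$ such that, for all $\Delta$ and $\lambda$, some $q_0>0$ has the following property. Consider an $n$-vertex graph of degree at most $\Delta$ that is either

- an Abelian Cayley graph with $D\le\lambda n/\log n$, or
- vertex-transitive with $D\le\lambda n/(\log n)^a$.

After links are deleted with probability $q_0$, a component with at least $0.9n$ vertices remains with probability at least $0.9$.

By symmetry, each vertex lies in such a component with probability at least $0.81$. These graphs are therefore $q_0$-reliable.

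Call a Cayley digraph *admissible* if its group is Abelian or $D\le n/(\log n)^a$.

**Lemma 3.** *For each $\Delta$ there is $q_0\in(0,1/2]$ such that the following holds for all sufficiently large admissible digraphs of degree at most $\Delta$. Put*
$$M=\lceil D(\log n)/n\rceil+2,\qquad q=q_0^M,\qquad s_0=\frac{\log n}{4\log(1/q)}.$$
*The network is $q$-reliable, and every $S$ with $|\partial S|<s_0$ satisfies $\min\{|S|,n-|S|\}\le\sqrt n$.*

*Proof.* Reliability is immediate if $D\le n/(\log n)^a$. In the Abelian case, take the Cartesian product of the underlying graph with a cycle of length $M$. This is an Abelian Cayley graph with $n'=nM\le n^2$ vertices and degree at most $\Delta+2$. Its diameter is at most
$$D+M\le2n'/\log n\le4n'/\log n'.$$
It is therefore $q_0$-reliable. Delete a link of $\mathcal G$ when all of its $M$ copies are deleted. Surviving paths project to surviving walks, so $\mathcal G$ is $q$-reliable.

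Now let $s=|\partial S|<s_0$ and $\mu=\min\{|S|,n-|S|\}>0$. By averaging, there are agents $x,y$ such that $x\in gS$ and $y\notin gS$ for at least $|S|(n-|S|)/n\ge\mu/2$ elements $g$. Each $g\,\partial S$ shares a link with $h\,\partial S$ for at most $2s^2$ elements $h$. So at least $\mu/(4s^2)$ disjoint sets of $s$ links each separate $x$ from $y$.

Reliability gives $(1-q^s)^{\mu/(4s^2)}\ge1/2$. Since $s_0\le\log n$, for large $n$ we obtain
$$\mu\le4s^2q^{-s}\le4(\log n)^2n^{1/4}\le\sqrt n.\qquad∎$$

**Theorem 3.** *For every $\Delta$ and $\varepsilon>0$ there is a constant $C$ with the following property. On every sufficiently large admissible digraph of degree at most $\Delta$ with $|\mathcal L|\le\sqrt n$, some algorithm has loss at most $\varepsilon$ whenever*
$$p\le\exp\!\big(-C(1+(\log n)/W)\big).$$
*Consequently, fix $\varepsilon<1/20$, and let $p^*$ be the supremum of the rates $p\le1/2$ at which loss at most $\varepsilon$ is achievable. Then*
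$$\log(1/p^*)=\Theta\big(1+(\log n)/W\big),$$
*with constants depending only on $\Delta$ and $\varepsilon$.*

*Proof.* We apply Theorem 2 with $N\le n$ and $\sigma=\min\{\kappa,s_0\}$. Let $S\ne\mathcal V$ contain a translate of $\mathcal L$ and satisfy $|\partial S|<\sigma$. Then $|S|>n/2$ by the definition of $\kappa$.

The boundaries of the components of $S$ are nonempty and partition $\partial S$, so there are fewer than $\log n$ components. One of them has more than $\sqrt n$ agents. By Lemma 3 it has at least $n-\sqrt n>n/2$, which verifies the hypothesis.

Since $n^{1/s_0}=q^{-4}$,
$$\gamma\le2^{16}\,n^{1/\kappa}q_0^{-5M}p^{1/(4\Delta)}.$$
Here $\kappa\ge W$ and $M\le3+(\log n)/W$. A large enough $C$ gives $6\gamma\le\varepsilon$. Conversely, Theorem 1 gives $p^*\le\min\{1/2,\ n^{-1/(50W)}\}$. ∎

### C. The Effect of Trusted Leaders

In [2], trusting the leaders weakens the graph condition. Here, trust means that the misbehaving set is $\mathcal A\setminus\mathcal L$. The followers still do not know $\mathcal L$.

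**Corollary 1.** *Theorems 1–3 remain true with trusted leaders.*

*Proof.* Subsets of light sets are light, so the positive results persist. The spheres in the first case of Theorem 1 contain no leaders. The second case is unchanged unless $hX$ meets $g\mathcal L$ or $gX$ meets $h\mathcal L$. This has probability at most $2|X||\mathcal L|/n=o(1)$. ∎

### D. Consensus Tracking With the W-MSR Algorithm

If the network can be chosen, scalar messages suffice and agents need no knowledge of the graph. The directed construction below follows [15], [16]. In the undirected case, errors can also travel back toward the leaders.

**Theorem 4.**

*(i) Let $0<p<1/2$ and $\varepsilon>0$. There are a parameter $F$ and arbitrarily large Cayley digraphs of bounded degree, with $O(\log n)$ leaders, on which W-MSR has loss at most $\varepsilon$. If $p<1/3$, they can be chosen undirected.*

*(ii) If $p\ge1/2$, then on every digraph and for every $F$, W-MSR has loss at least $(1-p)/2-|\mathcal L|/n$. If $p>1/3$, then on every undirected regular graph and for every $F$, its loss is at least*
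$$(1-p)\min\Big\{\frac12,\frac{3p-1}{2p}\Big\}-\frac{|\mathcal L|}n.$$

*Proof.* (i) Choose $\beta\in(p,1/2)$ in the directed case and $\beta\in(p,1/3)$ in the undirected case. Put $\eta=\min\{\varepsilon/2,(\beta-p)/3\}$.

By [18], for some $d>16/\eta^3$ there are arbitrarily large $d$-regular undirected Cayley graphs whose adjacency eigenvalues, apart from one equal to $d$, have modulus at most $2\sqrt d$. Take one with group $H$ of order $w$ and generating set $Q$. If $d_X(h)$ counts the neighbors of $h$ in $X\subseteq H$, then
$$\sum_{h\in H}\big(d_X(h)-d|X|/w\big)^2\le4dw.$$
In particular,
$$|X|\le(p+2\eta)w\quad\Longrightarrow\quad|\{h:d_X(h)>\beta d\}|\le\frac{4w}{d\eta^2}<\frac{\eta w}4.\tag{1}$$

Use the group $H\times\mathbb Z_R$ with $R=\lfloor e^{\eta^2w}\rfloor$. In the directed case, take generators $Q\times\{1\}$ and $F=\lfloor\beta d\rfloor$. In the undirected case, take $Q\times\{\pm1\}$ and $F=\lfloor2\beta d\rfloor$. The leaders form one layer $H\times\{j\}$, which has $w=O(\log n)$ agents.

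By Hoeffding's inequality, every layer has at most $(p+\eta)w$ misbehaving agents, except with probability at most $Re^{-2\eta^2w}=o(1)$. Assume this holds. Start from $B=\mathcal A$. One at a time, add to $B$ any follower with more than $\beta d$ neighbors in $B$ within one of its two adjacent layers.

Suppose some layer receives $\lfloor\eta w\rfloor$ additions, and consider the first time this happens. Every layer then has at most $(p+2\eta)w$ members in $B$. By (1), applied to both adjacent layers, that layer has received fewer than $\eta w/2$ additions. This is a contradiction for large $w$, so the process ends with $|B\setminus\mathcal A|\le\eta n$.

Each follower outside $B$ has at most $F$ in-neighbors in $B$. It also has at least $(1-\beta)d>F$ in-neighbors outside $B$ in the preceding layer. Ordering the layers from the leaders onward shows that $\mathcal V\setminus B$ is guided. By Lemma 1, the loss is at most $\eta+o(1)$.

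(ii) By Lemma 1, a tracking follower has at most $F$ misbehaving in-neighbors and at least $F+1$ normal ones. For $p\ge1/2$, a strict normal majority has probability at most $1/2$. This gives the first bound.

Now let the graph be undirected and $d$-regular. If $F+1\le pd$, a follower has more than $F$ misbehaving neighbors with probability at least $1/2$, since $\mathbb P(\mathrm{Bin}(d,p)\ge\lfloor pd\rfloor)\ge1/2$.

If $F+1>pd$, assign to each tracking follower $F+1$ links to earlier tracking agents. These links are distinct and have normal endpoints. The expected number of tracking followers is therefore at most
$$\frac{(1-p)^2dn}{2(F+1)}\le\frac{(1-p)^2n}{2p}.$$
Subtracting this and $|\mathcal L|$ from $(1-p)n$ gives the second bound. ∎

Since $\kappa\le\Delta|\mathcal L|$, Theorem 1 shows that the number of leaders in (i) has optimal order when $\varepsilon<1/20$. This holds among all algorithms on Cayley digraphs of bounded degree.

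## IV. Application to Circulant Graphs

For consecutive leaders, the width can be replaced by a simpler quantity, whatever the generators are.

**Theorem 5.** *Fix $\Delta$ and $0<\varepsilon<1/20$. For every sufficiently large circulant digraph of degree at most $\Delta$ with $m\le\sqrt n$ consecutive leaders,*
$$\log(1/p^*)=\Theta\Big(1+\frac{\log n}{\min\{m,\ n/D\}}\Big).$$

*Proof.* Clearly $\kappa\le\Delta m$. We show that $\kappa\ge\min\{m,s_0\}$. Since $(\log n)/s_0=O(1+D(\log n)/n)$, the result then follows from Theorem 3.

Let $\kappa_j$ be the value of $\kappa$ for the set $\{1,\dots,j\}$, with $\kappa_0=0$. These integers are nondecreasing in $j$.

Suppose that $j\ge1$ and $\kappa_j<s_0$, and let $S$ attain $\kappa_j$. Lemma 3 gives $|S|\le\sqrt n$. The sets $S\cup(S+1)$ and $S\cap(S+1)$ therefore have at most $n/2$ agents. They contain $j+1$ and $j-1$ consecutive agents, respectively. Submodularity of the cut size gives
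$$\kappa_{j+1}+\kappa_{j-1}\le|\partial S|+|\partial(S+1)|=2\kappa_j.\tag{2}$$

If $\kappa_m<\min\{m,s_0\}$, then $\kappa_j=\kappa_{j-1}<s_0$ for some $j\le m$. By (2), the sequence stays constant from there up to the index $\lfloor\sqrt n\rfloor+1$. At that index a minimizer has more than $\sqrt n$ agents and at most $n/2$, contradicting Lemma 3. ∎

We next show that W-MSR itself tolerates a constant rate on a circulant digraph with three generators. The following lemma is the combinatorial core of Toom's theorem [17], and the proof follows Gács [19]. Call points of $\mathbb Z^3$ *adjacent* if they differ by $\pm e_a$ or by $e_a-e_b$ with $a\ne b$. Each point is adjacent to twelve others.

**Lemma 4.** *Let $A\subseteq H\subset\mathbb Z^3$ be finite. Suppose that each $z\in H\setminus A$ has two designated parents in $H$ among $z-e_1,z-e_2,z-e_3$. Then each $z\in H$ lies in a connected set $Z\subseteq H$ with $|Z\cap A|\ge|Z|/4$.*

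*Proof.* The *level* of a point is its coordinate sum. A *$t$-cluster* is a component of the graph joining points to their parents, restricted to levels at most $t$. For a triple $u=(u^1,u^2,u^3)$ of points at level $t$, put
$$\operatorname{sp}(u)=u^1_1+u^2_2+u^3_3-t.$$

We claim that if the triple lies in one $t$-cluster, then that cluster contains a connected graph of adjacent points which includes the triple and has at most $4(f-1)-3\operatorname{sp}(u)$ edges. Here $f$ is the number of its vertices in $A$. The lemma is the case $u=(z,z,z)$.

We induct on $t$. If some $u^a\in A$, the cluster is a single point and the claim holds. This covers the lowest level. Otherwise each $u^a$ has a parent $v^a$ with the same $a$th coordinate, and $\operatorname{sp}(v)=\operatorname{sp}(u)+1$.

Below level $t$, the cluster splits into $(t-1)$-clusters $K_1,\dots,K_k$. Call the two parents of a level-$t$ point a *fork*. Choose $k-1$ forks that join the $K_j$ into a tree. Define a triple $v^{(j)}$ in each $K_j$ as follows. Its $a$th point is $v^a$ if $v^a\in K_j$. Otherwise it is the endpoint in $K_j$ of the first fork on the tree path toward $v^a$.

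For each $a$, every chosen fork supplies exactly one of these points. The coordinatewise minimum of a fork has level $t-2$. Hence
$$\sum_j\operatorname{sp}(v^{(j)})\ge\operatorname{sp}(v)-(k-1).$$

Apply the claim in each $K_j$. Join the resulting disjoint graphs by the chosen forks, and add the edges $u^av^a$. The number of edges is at most
$$4(f-k)-3\big(\operatorname{sp}(u)+2-k\big)+(k-1)+3=4(f-1)-3\operatorname{sp}(u).\qquad∎$$

**Theorem 6.** *There are absolute constants $p_0,C>0$ such that the following holds. Let $w=\lceil\log n\rceil$ and $p\le p_0$. On $C_n(w^2,\ w^2+1,\ w^2+w)$ with $w^2+w$ consecutive leaders, W-MSR with $F=1$ has loss at most $Cp+o(1)$ as $n\to\infty$.*

*Proof.* Label the agents $0,\dots,n-1$ with the leaders first. All in-neighbors of a follower then have smaller labels. Recursively call an agent *bad* if it misbehaves or is a follower with at least two bad in-neighbors. The remaining agents form a guided set, so it suffices to bound the probability that a given agent $i$ is bad.

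Suppose that $i$ is bad, and define
$$\phi(z)=i+w^2z_1+(w^2+1)z_2+(w^2+w)z_3.$$
Starting at $z=0$, give each point whose image is bad and normal two parents with bad images. Stop at points with misbehaving images. Lemma 4 gives a connected set $Z\ni0$, mapped into $\{0,\dots,n-1\}$, in which at least a quarter of the points have misbehaving images.

The map $\phi$ is injective on connected sets of at most $w$ points. Indeed, the difference $\delta$ of two such points with equal images satisfies $|\delta_a|<w$ for each $a$, and
$$w^2(\delta_1+\delta_2+\delta_3)+w\delta_3+\delta_2=0.$$
This forces $\delta_2=0$, then $\delta_3=0$, then $\delta_1=0$.

The map $\phi$ also sends adjacent points to adjacent agents in an auxiliary graph of degree at most $12$, which does not depend on $i$. Call a connected set of this graph *heavy* if at least a quarter of it misbehaves. At most $(12e)^s$ connected sets of size $s$ contain a given agent. So a given agent lies in a heavy set of size $s$ with probability at most $(24e)^sp^{\lceil s/4\rceil}$.

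If $|Z|\le w$, then $i$ lies in a heavy set. Summing over $s$ shows that this has probability $O(p)$.

If $|Z|>w$, we split $Z$, following an idea of [20]. Put $b=\lfloor w/13\rfloor$ and root a spanning tree of $Z$. Repeatedly remove a minimal descendant subtree with at least $b$ points. Each has at most $12b$ points. Attach the remainder, which has fewer than $b$ points, to the last piece removed. This partitions $Z$ into connected pieces with between $b$ and $w$ points, and one piece has a heavy image.

Choose $p_0$ with $24e\,p_0^{1/4}\le e^{-14}$. A heavy set of size at least $b$ then exists with probability at most $2ne^{-14b}=o(1)$. ∎

The direction of the edges is essential. To show this, we use a theorem on bootstrap percolation [12, Theorem 1.5]. Let $\mathcal U$ be a finite family of finite nonempty subsets of $\mathbb Z^d\setminus\{0\}$. A site $x$ becomes infected once $x+X$ is infected for some $X\in\mathcal U$. A unit vector $u$ is *stable* if no $X\in\mathcal U$ lies in $\{x:\langle x,u\rangle<0\}$. If the stable vectors have empty interior in the sphere, then an independent initial infection of any positive density almost surely infects every site.

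**Theorem 7.** *Fix $\Delta$ and $p>0$. On undirected circulant graphs of degree at most $\Delta$ with $o(n)$ leaders, the expected fraction of agents that track under W-MSR tends to $0$, however $F$ is chosen.*

*Proof.* Suppose that the fraction stays bounded away from $0$ along some sequence. No follower tracks if $F\ge\Delta$. Passing to a subsequence, we may assume that $F$ is constant and that the generators form $k$ distinct pairs $\pm a_1,\dots,\pm a_k$ with $k$ constant. We may also assume that each integer relation $\sum_jz_ja_j\equiv0\pmod n$ eventually always holds or always fails.

The lasting relations define a quotient of $\mathbb Z^k$, which is isomorphic to $\mathbb Z^d\times\Phi$ with $\Phi$ finite. Balls of any fixed radius in the circulant graphs eventually coincide with those in its Cayley graph. Let $a_1,\dots,a_l$ be the generators of infinite order in this quotient.

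*Case $l\le F$.* Every point of the finite set
$$Z=\Phi+\Big\{\sum_{j\le l}\epsilon_ja_j:\epsilon_j\in\{0,1\}\Big\}$$
has at most $l$ neighbors outside $Z$. A translate of $Z$ without leaders cannot meet a guided set, because its first member in the ordering would need $F+1$ outside neighbors. By Lemma 1, at most $|Z||\mathcal L|=o(n)$ agents track.

*Case $l>F$.* By Lemma 1, a follower $v$ does not track if, for every $j\le l$, one of $v\pm a_j$ does not track. Let $\bar a_j\ne0$ be the projection of $a_j$ to $\mathbb Z^d$. Let $\mathcal U$ consist of the sets $\{\epsilon_1\bar a_1,\dots,\epsilon_l\bar a_l\}$ with $\epsilon_j=\pm1$. Infect a site initially if all $|\Phi|$ agents above it misbehave, which has probability $p^{|\Phi|}$.

Every stable vector is orthogonal to some $\bar a_j$, so the cited theorem applies. For each $\delta>0$, the origin is therefore infected with probability at least $1-\delta$ using only sites within some fixed radius. Away from the leaders, no agent above an infected site tracks. Hence, for large $n$, an agent with no leader within a fixed distance tracks with probability at most $\delta$. All but $o(n)$ agents are of this kind.

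Both cases contradict the assumption. ∎

As an example, consider $C_n(\pm1,\pm\lceil\log n\rceil)$ with $\lceil\log n\rceil$ consecutive leaders. It has degree four and diameter $O(n/\log n)$. By Theorem 5, these leaders can guide almost all normal agents at a small constant fault rate. By Theorem 7, they guide almost none if the followers run W-MSR.

## V. Conclusion

Unrecognized leaders can prevail over exponentially more misbehaving agents when the faults are independent. On Abelian Cayley digraphs of bounded degree with at most $\sqrt n$ leaders, a constant fault rate is tolerable exactly when the width is $\Omega(\log n)$. On suitable Cayley digraphs, W-MSR attains the optimal order of leaders. It remains open whether Theorem 2 can be achieved with polynomial communication and computation, and whether Theorem 3 holds for non-Abelian groups with $D>n/(\log n)^a$.

## References

[1] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

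[2] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values," arXiv:1802.09654.

[3] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954.

[4] L. Yuan and H. Ishii, "Dynamic leader-follower consensus with adversaries: A multi-hop relay approach," arXiv:2511.19327.

[5] H. Lee and D. Panagou, "Partial resilient leader-follower consensus in time-varying graphs," arXiv:2510.01144.

[6] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, 1988.

[7] M. Ben-Or and D. Ron, "Agreement in the presence of faults, on networks of bounded degree," *Inf. Process. Lett.*, 1996.

[8] M. Bafna and D. Minzer, "Constant degree networks for almost-everywhere reliable transmission," arXiv:2501.00337.

[9] A. Maurer and S. Tixeuil, "A scalable Byzantine grid," arXiv:1210.4640.

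[10] P. Easo, F. Severo, and V. Tassion, "Counting minimal cutsets and $p_c<1$," arXiv:2410.04539.

[11] T. Hutchcroft and M. Tointon, "Non-triviality of the phase transition for percolation on finite transitive graphs," arXiv:2104.05607.

[12] P. Balister, B. Bollobás, R. Morris, and P. Smith, "Subcritical monotone cellular automata," arXiv:2203.01917. The part of Theorem 1.5 used here is proved in their companion paper "The critical length for growing a droplet."

[13] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[14] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," *Proc. PODC*, 2002.

[15] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," *Automata Studies*, 1956.

[16] A. Makur, E. Mossel, and Y. Polyanskiy, "Broadcasting on random directed acyclic graphs," *IEEE Trans. Inf. Theory*, 2020.

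[17] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," *Multicomponent Random Systems*, 1980.

[18] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, 1988.

[19] P. Gács, "A new version of Toom's proof," Boston University technical report, 1995.

[20] P. Berman and J. Simon, "Investigations of fault-tolerant networks of computers," *Proc. STOC*, 1988.
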